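\documentclass[11pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}(S)^N}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ww}{\mathbf{w}}
\DeclareMathOperator{\supp}{supp}

\title[Generic support of TV-norm regularized minimizers]
{A note on the generic support of discretized TV-norm regularized minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

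\begin{document}
\maketitle

\noindent{\small{\bf Abstract.}
Baratchart, Hardin and Villalobos Guill\'en proved by transversality that, for
a dense set of data, the minimizer of a discretized least squares criterion
penalized by the total variation is nonzero exactly where the dual constraint
is saturated. We give an elementary proof. An explicit translation of the data
and of the minimizer leaves the residual fixed and puts mass on every saturated
index.}

\section{Notation and preliminaries}

Fix a compact set $S\subset\R^N$, and let $\M$ be the space of $\R^N$-valued
Borel measures on $S$, normed by the total variation $\|\cdot\|_{TV}$. We
identify it with the dual of $C(S)^N$ through
$\langle\bmu,\bphi\rangle=\int\bphi\cdot d\bmu$. The data lie in a real Hilbert
space $\HH$, for instance $L^2(Q)$, and the forward operator $A:\M\to\HH$ is
linear and takes weak-star convergent sequences to norm convergent ones. In
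particular $A$ is bounded. For $g\in\HH$, the formula
$\ww\cdot A^*g(x)=\langle A(\ww\delta_x),g\rangle$, $\ww\in\R^N$, defines a
function $A^*g\in C(S)^N$. It satisfies
$\langle\bmu,A^*g\rangle=\langle A\bmu,g\rangle$ for all $\bmu$, since finitely
supported measures are sequentially weak-star dense.

Given $f\in\HH$ and $\lambda>0$, we are concerned with minimizers of
\[
\F_{\lambda,f}(\bmu):=\|f-A\bmu\|_\HH^2+\lambda\|\bmu\|_{TV}
\]
over a linear subspace $V$ of $\M$. We call $f-A\bmu$ the \emph{residual} of
$\bmu$.

Baratchart, Hardin and Villalobos Guill\'en \cite{BHV} prove two theorems on
this problem. Their Theorem~3.1 gives the critical point equations; compare
\cite{BP} for the case $V=\M$. Their Theorem~5.1, which builds on it and which
we take to be the main one, identifies the support of the discretized minimizer
for a dense set of pairs $(f,\lambda)$. We prove both from the definitions, and
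they keep their numbers here. The convergence of the discretization is treated
in the appendix, on which neither theorem depends.

The proof of Theorem~5.1 in \cite{BHV} attaches a nonlinear map to each
candidate support and each index outside it, checks that the differential is
onto, and applies the transversal density theorem of \cite{AR}. In coordinates
the problem is the group Lasso of \cite{YL}, and the conclusion is known as
strict complementarity, for which other proofs exist. Vaiter \emph{et al.}\
\cite{V1} show that the exceptional data have measure zero by a rank
computation and a bound on Hausdorff dimension; their sequel \cite{V2} on
non-injective operators uses semialgebraic geometry. Drusvyatskiy and Lewis
\cite{DL}, following Pataki and Tun\c{c}el \cite{PT}, derive a result for all
convex functions from Larman's theorem on the faces of convex bodies. Bellec
and Zhang \cite[Appendix C]{BZ} treat the case where the operator is itself
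random.

The proof below needs only the expansion of a square and the Cauchy--Schwarz
inequality. It involves no enumeration of supports, no rank computation and no
genericity theorem, because the nearby good data are simply written down. The
device of translating the data and the minimizer together is borrowed: it
occurs in \cite[Lemma 5.3]{BHV}, for $V=\M$ and data in the range of $A$. It
also reflects the known fact that the residual is the projection of $f$ onto a
convex set \cite{TT,WWY}, and is thus constant along normal rays. Our
contribution is to see that this device can replace the whole transversality
argument, and that it gives the measure zero statement as well.

\section{GSM spaces}

Let $\nu_k$, $k\in I\subset\mathbb{N}$, be pairwise singular probability
measures on $S$. In the terminology of \cite{BHV}, they generate the \emph{GSM
space}
\[
V=\Bigl\{\sum_{k\in I}\mm_k\nu_k:\ \mm_k\in\R^N,\
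\sum_{k\in I}|\mm_k|<\infty\Bigr\}.
\]
To $r\in\HH$ and $\alpha>0$ we associate
\[
\cc_k(r):=\int A^*r\,d\nu_k\in\R^N,\qquad
L_\alpha(r):=\{k\in I:\ |\cc_k(r)|=\alpha\}.
\]
The set denoted by $L_\alpha(\bmu)$ in \cite[Theorem 5.1]{BHV} is our
$L_\alpha(f-A\bmu)$; we change notation to stress that it depends on $f$ and
$\bmu$ only through the residual. For $\bet=\sum_k\ww_k\nu_k\in V$ we have
\begin{equation}\label{eq:coord}
\|\bet\|_{TV}=\sum_{k\in I}|\ww_k|,\qquad
\langle\bet,A^*r\rangle=\sum_{k\in I}\ww_k\cdot\cc_k(r).
\end{equation}

\section{Critical point equations}

\begin{theorem}\label{thm:cp}
Let $V$ be any linear subspace of $\M$, let $\bmu\in V$ and put $r=f-A\bmu$.
Then $\bmu$ minimizes $\F_{\lambda,f}$ over $V$ if and only if
\begin{equation}\label{eq:cp}
\langle\bmu,A^*r\rangle=\frac\lambda2\|\bmu\|_{TV}
\qquad\text{and}\qquad
|\langle\bet,A^*r\rangle|\le\frac\lambda2\|\bet\|_{TV}
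\quad\text{for all }\bet\in V.
\end{equation}
In that case, the minimizers over $V$ are exactly those $\bmu'\in V$ for which
$A\bmu'=A\bmu$ and $\langle\bmu',A^*r\rangle=\frac\lambda2\|\bmu'\|_{TV}$.
\end{theorem}

\begin{proof}
The function $D(\bet):=\lambda\|\bet\|_{TV}-2\langle\bet,A^*r\rangle$ is convex
and positively homogeneous. As $V=-V$, condition \eqref{eq:cp} says that
$D(\bmu)=0$ and $D\ge0$ on $V$. Expanding the square of the norm of
$f-A\bet=r-A(\bet-\bmu)$ gives
\begin{equation}\label{eq:id}
\F_{\lambda,f}(\bet)-\F_{\lambda,f}(\bmu)
=\|A(\bet-\bmu)\|_\HH^2+D(\bet)-D(\bmu).
\end{equation}
If \eqref{eq:cp} holds and $\bet\in V$, the right side is the sum of the
nonnegative terms $\|A(\bet-\bmu)\|_\HH^2$ and $D(\bet)$. So $\bmu$ is a
minimizer, and $\bet$ is another exactly when both terms vanish, which is the
last assertion.

Conversely, let $\bmu$ be a minimizer and $\bet\in V$. We apply \eqref{eq:id}
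to $\bmu+t(\bet-\bmu)$ with $0<t\le1$, use the convexity of $D$ and divide by
$t$, to get $0\le t\|A(\bet-\bmu)\|_\HH^2+D(\bet)-D(\bmu)$. Letting $t\to0$
shows that $D\ge D(\bmu)$ on $V$. The choices $\bet=0$ and $\bet=2\bmu$ then
give $D(\bmu)=0$.
\end{proof}

\begin{corollary}\label{cor:cp}
Let $V$ be a GSM space, let $\bmu\in V$ and put $r=f-A\bmu$. Then $\bmu$
minimizes $\F_{\lambda,f}$ over $V$ if and only if
\begin{equation}\label{eq:cpk}
|\cc_k(r)|\le\frac\lambda2\ \text{ for all }k\in I
\quad\text{and}\quad
\bmu=\sum_{k\in L_{\lambda/2}(r)}p_k\,\cc_k(r)\,\nu_k
\ \text{ for some }p_k\ge0.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:coord} we have
$D(\sum_k\ww_k\nu_k)=\sum_k\bigl(\lambda|\ww_k|-2\ww_k\cdot\cc_k(r)\bigr)$.
Hence $D\ge0$ on $V$ if and only if $|\cc_k(r)|\le\lambda/2$ for all $k$. When
this is so, every term of the sum is nonnegative. By the equality case in the
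Cauchy--Schwarz inequality, the $k$-th term vanishes if and only if either
$\ww_k=0$, or $|\cc_k(r)|=\lambda/2$ and $\ww_k$ is a positive multiple of
$\cc_k(r)$. Thus $D(\bmu)=0$ amounts to the second condition in
\eqref{eq:cpk}.
\end{proof}

\section{An inequality}

The next lemma is the usual nonexpansiveness of the fitted data. It plays no
part in the proof of density, and serves only to show that the good set is
also open and of full measure.

\begin{lemma}\label{lem:lip}
If $\bmu$ and $\bmu'$ minimize $\F_{\lambda,f}$ and $\F_{\lambda',f'}$
respectively over the same subspace, then
$\|A(\bmu/\lambda-\bmu'/\lambda')\|_\HH\le\|f/\lambda-f'/\lambda'\|_\HH$.
\end{lemma}

\begin{proof}
Since $\F_{\lambda,f}(\lambda\bet)=\lambda^2\F_{1,f/\lambda}(\bet)$, we may
take $\lambda=\lambda'=1$. By \eqref{eq:cp}, the residuals $r=f-A\bmu$ and
$r'=f'-A\bmu'$ satisfy $\langle A\bmu,r-r'\rangle\ge0$ and
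$\langle A\bmu',r'-r\rangle\ge0$. The sum of these inequalities reads
$\|A(\bmu-\bmu')\|_\HH^2\le\langle A(\bmu-\bmu'),f-f'\rangle$, and we conclude
by Cauchy--Schwarz.
\end{proof}

\section{Generic support of the minimizer}

Suppose that $V$ is a GSM space with $I$ finite and that $A$ is injective on
$V$. Being continuous and coercive, $\F_{\lambda,f}$ has a minimizer over $V$,
which is unique by Theorem~\ref{thm:cp}. We denote it by
$\bmu_{\lambda,f}=\sum_{k\in I}\mm_k^{\lambda,f}\nu_k$.

\begin{theorem}\label{thm:main}
Let $V$ be a finite dimensional GSM space on which $A$ is injective. Then the
set $\mathcal{O}$ of pairs $(f,\lambda)\in\HH\times(0,\infty)$ such that
\begin{equation}\label{eq:main}
L_{\lambda/2}(f-A\bmu_{\lambda,f})=\{k\in I:\ \mm_k^{\lambda,f}\ne0\}
\end{equation}
is dense and open. In fact, for every $(f,\lambda)$ there is $\bsig\in V$ such
that $(f+tA\bsig,\lambda)\in\mathcal{O}$ for all $t>0$.
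\end{theorem}

\begin{proof}
Given $(f,\lambda)$, put $r=f-A\bmu_{\lambda,f}$, $L=L_{\lambda/2}(r)$ and
\[
\bsig:=\sum_{k\in L}\cc_k(r)\,\nu_k .
\]
Let $p_k\ge0$ be the weights of $\bmu_{\lambda,f}$ in \eqref{eq:cpk}, and for
$t>0$ set
\[
f_t:=f+tA\bsig,\qquad
\bmu_t:=\bmu_{\lambda,f}+t\bsig=\sum_{k\in L}(p_k+t)\,\cc_k(r)\,\nu_k .
\]
The residual is unchanged: $f_t-A\bmu_t=r$. So $\bmu_t$ satisfies
\eqref{eq:cpk} for the data $f_t$, that is, $\bmu_t=\bmu_{\lambda,f_t}$. Its
$k$-th coefficient has length $(p_k+t)\lambda/2>0$ if $k\in L$, and is zero
otherwise. Both sides of \eqref{eq:main} are therefore equal to $L$ at
$(f_t,\lambda)$. Since $f_t\to f$ as $t\to0$, the set $\mathcal{O}$ is dense.

As for openness, \eqref{eq:cpk} shows that $(f,\lambda)\in\mathcal{O}$ if and
only if, for each of the finitely many $k\in I$, either
$\mm_k^{\lambda,f}\ne0$ or $|\cc_k(f-A\bmu_{\lambda,f})|<\lambda/2$. These
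conditions are open, because $\bmu_{\lambda,f}$ is continuous in $(f,\lambda)$
by Lemma~\ref{lem:lip} and the injectivity of $A$ on the finite dimensional
space $V$.
\end{proof}

\begin{rmk}
The statement in \cite{BHV} is the density of $\mathcal{O}$ for $\HH=L^2(Q)$,
which is settled by the first paragraph of the proof. The argument given there
produces a residual set, and this too is contained in Theorem~\ref{thm:main}.
\end{rmk}

\begin{rmk}
The construction requires neither injectivity nor finite dimension. If $\bmu$
minimizes $\F_{\lambda,f}$ over an arbitrary GSM space and has residual $r$,
take $\bsig=\sum_{k\in L_{\lambda/2}(r)}2^{-k}\cc_k(r)\nu_k$. Then, for every
$t>0$, the measure $\bmu+t\bsig$ is a minimizer for the data $f+tA\bsig$ and
satisfies \eqref{eq:main}.
\end{rmk}

The same translation recovers the conclusion of \cite{V1} that exceptional data
are negligible. Both sides of \eqref{eq:main} depend on $f$ only through its
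orthogonal projection onto $AV$, so it is enough to consider data in that
finite dimensional space.

\begin{prop}\label{prop:null}
Under the hypotheses of Theorem~\ref{thm:main}, for each $\lambda>0$ we have
$(f,\lambda)\in\mathcal{O}$ for Lebesgue almost every $f\in AV$.
\end{prop}

\begin{proof}
Fix $k\in I$. It suffices to show that the set $B$ of those $f\in AV$ with
$\mm_k^{\lambda,f}=0$ and $|\cc_k(f-A\bmu_{\lambda,f})|=\lambda/2$ is null. The
closed sets $Z_s:=\{g\in AV:|\mm_k^{\lambda,g}|=s\}$, $s>0$, are disjoint and
uncountably many, so we can choose $s$ with $Z_s$ null. For $f\in B$, put
$\ww=(2s/\lambda)\,\cc_k(f-A\bmu_{\lambda,f})$ and $g=f+A(\ww\nu_k)$. By
\eqref{eq:cpk} we have $\bmu_{\lambda,g}=\bmu_{\lambda,f}+\ww\nu_k$, whence
$g\in Z_s$ and $f=g-A(\mm_k^{\lambda,g}\nu_k)$. Thus $B$ lies in the image of
$Z_s$ under the map $g\mapsto g-A(\mm_k^{\lambda,g}\nu_k)$ from $AV$ to itself.
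This map is Lipschitz by Lemma~\ref{lem:lip}, so it takes null sets to null
sets.
\end{proof}

\appendix

\section{Convergence of minimizers and of their supports}

For completeness, we give direct proofs of the convergence properties in
\cite[Lemma 4.2 and Proposition 5.4]{BHV}; the first needs an additional
hypothesis, see Remark~\ref{rmk:W}. The arguments are of a standard kind
(compare \cite{DP} for scalar measures on grids), and we claim no novelty for
them. As in \cite{BHV}, \emph{$R$-convergence} means weak-star convergence
together with convergence of the TV-norms.

\begin{prop}\label{prop:conv}
Let $W$ be a weak-star closed subspace of $\M$. Let $V_n\subset W$ be subspaces
such that every $\bet\in W$ is the $R$-limit of a sequence $\bet_n\in V_n$.
Let $(f_n)$ be bounded in $\HH$, with
\[
\varepsilon_n:=\sup\{|\langle A\bet,f_n-f\rangle|:\ \bet\in V_n,\
\|\bet\|_{TV}\le1\}\longrightarrow0,
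\]
and let $\bmu_n$ minimize $\F_{\lambda,f_n}$ over $V_n$. Then each subsequence
of $(\bmu_n)$ has a further subsequence that $R$-converges to a minimizer of
$\F_{\lambda,f}$ over $W$.
\end{prop}

\begin{proof}
Comparison with the zero measure gives
$\lambda\|\bmu_n\|_{TV}\le\|f_n\|_\HH^2$, so $(\bmu_n)$ is bounded. For $\bet$
and $\bet_n$ as in the statement, the inequality
$\F_{\lambda,f_n}(\bmu_n)\le\F_{\lambda,f_n}(\bet_n)$ yields
\[
\F_{\lambda,f}(\bmu_n)\le\F_{\lambda,f}(\bet_n)
+2\varepsilon_n\|\bmu_n-\bet_n\|_{TV}\longrightarrow\F_{\lambda,f}(\bet).
\]
Hence $\limsup_n\F_{\lambda,f}(\bmu_n)\le\inf_W\F_{\lambda,f}$. From any
subsequence we can extract one that converges weak-star to some $\bmu\in W$.
Along it, $A\bmu_n\to A\bmu$ and $\|\bmu\|_{TV}\le\liminf\|\bmu_n\|_{TV}$, so
that $\F_{\lambda,f}(\bmu)\le\liminf\F_{\lambda,f}(\bmu_n)$. Therefore $\bmu$
is a minimizer and $\F_{\lambda,f}(\bmu_n)\to\F_{\lambda,f}(\bmu)$, which
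forces the norms to converge.
\end{proof}

\begin{rmk}\label{rmk:W}
This covers nested spaces whose union is $R$-dense in $W=\M$, the case to which
the proof of \cite[Lemma 4.2]{BHV} applies. That lemma is stated for the
$R$-closure $W$ of any nested union, but it can fail when $W$ is not weak-star
closed. Take $N=1$, $S=[0,1]$, $A\mu=\mu(S)$, $f_n=f=2$ and $\lambda=1$, and
let $V_n$ be spanned by $u_j=\delta_1+\delta_{1/(2j)}-\delta_{1/(2j+1)}$,
$1\le j\le n$. Since $\|\mu\|_{TV}\ge3|A\mu|$ on $V_n$, the measure $u_n/2$ is
a minimizer. It has norm $3/2$, yet it tends weak-star to $\delta_1/2$.
\end{rmk}

\begin{prop}\label{prop:supp}
For each $n$, let $V_n$ be the GSM space generated by $(\nu_k^n)_k$, and let
$(E_k^n)_k$ be a Borel partition of $S$ with $\nu_k^n(E_k^n)=1$. Assume that
$a_n:=\sup_k\operatorname{diam}E_k^n\to0$. Let $\bmu_n$ and $\bmu$ minimize
$\F_{\lambda,f}$ over $V_n$ and $\M$ respectively, and put $r=f-A\bmu$ and
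$\Lambda=\{x\in S:|A^*r(x)|=\lambda/2\}$. Then
\[
\sup_{x\in\supp\bmu_n}d(x,\Lambda)\to0
\quad\text{and, if the minimizer $\bmu$ is unique,}\quad
\sup_{x\in\supp\bmu}d(x,\supp\bmu_n)\to0,
\]
where a supremum over the empty set is $0$.
\end{prop}

\begin{proof}
Write $\omega_{\bphi}$ for the modulus of continuity of $\bphi\in C(S)^N$.
Given $\bet\in\M$, the measures $\bet_n=\sum_k\bet(E_k^n)\nu_k^n$ satisfy
$\|\bet_n\|_{TV}\le\|\bet\|_{TV}$ and
$|\langle\bet_n-\bet,\bphi\rangle|\le\omega_{\bphi}(a_n)\|\bet\|_{TV}$. By lower
semicontinuity of the norm they $R$-converge to $\bet$, so
Proposition~\ref{prop:conv} applies with $W=\M$. All minimizers over $\M$ have
residual $r$ by Theorem~\ref{thm:cp}, hence $r_n:=f-A\bmu_n\to r$.

If the $k$-th coefficient of $\bmu_n$ is nonzero, then
$|\int A^*r_n\,d\nu_k^n|=\lambda/2$ by \eqref{eq:cpk}. Consequently
\[
|A^*r|\ge\frac\lambda2-\|A^*(r_n-r)\|_\infty-\omega_{A^*r}(a_n)
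\]
on every such $E_k^n$, and by continuity on $\supp\bmu_n$. The right side tends
to $\lambda/2$. On the other hand, \eqref{eq:cp} applied to point masses gives
$|A^*r|\le\lambda/2$ on $S$. So, for each $\epsilon>0$, the function $|A^*r|$
is bounded by a constant less than $\lambda/2$ on the compact set
$\{x\in S:d(x,\Lambda)\ge\epsilon\}$. This proves the first limit.

If $\bmu$ is unique, then $\bmu_n\to\bmu$ weak-star. Cover $\supp\bmu$ by
finitely many open balls of radius $\epsilon$ centered on it. Each ball
contains the support of some $\bphi$ with $\langle\bmu,\bphi\rangle\ne0$, and
therefore meets $\supp\bmu_n$ for large $n$. The second supremum is then at
most $2\epsilon$.
\end{proof}

When $\bmu$ is unique, it follows that every Hausdorff cluster point $C$ of the
sets $\supp\bmu_n$ satisfies $\supp\bmu\subset C\subset\Lambda$. Uniqueness is
also used in the proof of \cite[Proposition 5.4]{BHV}; conditions ensuring it
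for sources in divergence form are given in \cite{BHV2}.

\begin{thebibliography}{99}

\bibitem{AR}
R.~Abraham and J.~Robbin.
\newblock {\em Transversal mappings and flows}.
\newblock W.~A. Benjamin, 1967.

\bibitem{BHV}
L.~Baratchart, D.~P. Hardin, and C.~Villalobos~Guill\'en.
\newblock Notes on the discretization of TV-norm regularized inverse potential
problems.
\newblock arXiv:2505.00710, 2025.

\bibitem{BHV2}
L.~Baratchart, D.~P. Hardin, and C.~Villalobos~Guill\'en.
\newblock Uniqueness for TV-regularized inverse problems with source in
divergence form.
\newblock arXiv:2610.11719, 2026.

\bibitem{BZ}
P.~C. Bellec and C.-H. Zhang.
\newblock De-biasing convex regularized estimators and interval estimation in
linear models.
\newblock arXiv:1912.11943, 2019.

\bibitem{BP}
K.~Bredies and H.~K. Pikkarainen.
\newblock Inverse problems in spaces of measures.
\newblock {\em ESAIM: COCV}, 19:190--218, 2013.

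\bibitem{DL}
D.~Drusvyatskiy and A.~S. Lewis.
\newblock Generic nondegeneracy in convex optimization.
\newblock {\em Proc. Amer. Math. Soc.}, 139:2519--2527, 2011.

\bibitem{DP}
V.~Duval and G.~Peyr\'e.
\newblock Sparse spikes deconvolution on thin grids.
\newblock arXiv:1503.08577, 2015.

\bibitem{PT}
G.~Pataki and L.~Tun\c{c}el.
\newblock On the generic properties of convex optimization problems in conic
form.
\newblock {\em Math. Program.}, 89:449--457, 2001.

\bibitem{TT}
R.~J. Tibshirani and J.~Taylor.
\newblock Degrees of freedom in lasso problems.
\newblock {\em Ann. Statist.}, 40:1198--1232, 2012.

\bibitem{V1}
S.~Vaiter, C.~Deledalle, G.~Peyr\'e, J.~Fadili, and C.~Dossal.
\newblock The degrees of freedom of the group Lasso.
\newblock arXiv:1205.1481, 2012.

\bibitem{V2}
S.~Vaiter, C.~Deledalle, G.~Peyr\'e, J.~Fadili, and C.~Dossal.
\newblock The degrees of freedom of the group Lasso for a general design.
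\newblock arXiv:1212.6478, 2012.

\bibitem{WWY}
J.~Wang, P.~Wonka, and J.~Ye.
\newblock Lasso screening rules via dual polytope projection.
\newblock arXiv:1211.3966, 2012.

\bibitem{YL}
M.~Yuan and Y.~Lin.
\newblock Model selection and estimation in regression with grouped variables.
\newblock {\em J. Roy. Statist. Soc. B}, 68:49--67, 2006.

\end{thebibliography}

\end{document}
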